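# A Short Convergence Proof for Projection-Free Minimax Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent doubly smoothed away-step Frank–Wolfe method finds an $\epsilon$-stationary point of a minimax problem over polytopes in $\mathcal O(\epsilon^{-3})$ iterations when the problem is nonconvex–concave. It needs $\mathcal O(\epsilon^{-\max\{2,4\theta\}})$ iterations under a one-sided Kurdyka–Łojasiewicz condition with exponent $\theta$, and $\mathcal O(\epsilon^{-2})$ when the problem is convex–concave. We give a short, self-contained proof of all these guarantees, for the same algorithm and for a parameter range that contains the original one. Our Lyapunov function evaluates the nonsmooth primal objective directly at the proximal center. This center moves by averaging, so Jensen's inequality controls its progress. The argument needs no proximal error bound, no Lipschitz estimate for saddle-point maps, and no differentiability of value functions.

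## 1 Introduction

On many polytopes, minimizing a linear function is much easier than projecting. This has prompted the study of methods that use only linear minimization oracles (LMOs) to solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{P}$$

where $f$ is smooth, $\mathcal X=\operatorname{conv}(A)$, $\mathcal Y=\operatorname{conv}(B)$, and $A\subset\mathbb R^n$, $B\subset\mathbb R^m$ are finite.

For nonconvex–concave (NC–C) problems, Boroun et al. (2023) obtain an $\mathcal O(\epsilon^{-6})$ complexity over strongly convex dual sets, and Giang-Tran et al. (2026) obtain the same order over general compact convex sets. Anonymous (2026), which we call the *source paper*, reaches $\mathcal O(\epsilon^{-3})$ over polytopes by combining away steps, double smoothing and a dual perturbation. It also treats convex–concave (C–C) problems and problems with a one-sided Kurdyka–Łojasiewicz (KŁ) property.

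Its analysis follows the established approach to smoothed descent–ascent (Zhang et al., 2020; Zheng et al., 2023; Li et al., 2026). There, the Lyapunov function contains the optimal value of a regularized minimax problem centered at an auxiliary point $z$. Tracking this value requires sensitivity estimates for several nested solution maps. It also leaves an error term, the distance between two exact solutions, which calls for a separate error bound. This raises a question:

*Can the rates be proved without following the solution of any auxiliary minimax problem?*

We show that they can. In place of the regularized value we use the primal objective $\varphi(z)=\max_y f_\delta(z,y)$, where $f_\delta$ is the perturbed payoff. The function $\varphi$ may be nonsmooth, but it is weakly convex, and $z$ is updated by a convex combination. Jensen's inequality therefore bounds the change in $\varphi(z)$ by two optimality gaps *at the current iterate*. Strong convexity controls the first, and the second is exactly the quantity that the KŁ assumption controls.

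**Contributions.** We reprove the main theorem of the source paper (its Theorem 3.1), together with its C–C and primal-side companions (its Theorems 3.2 and J.1). The algorithm and the rates belong to that paper. Our contribution is the proof, which Table 1 compares with the original. Appendix A credits the ideas we reuse.

**Table 1:** Ingredients of the two analyses.

| Step | Source paper | This paper |
|---|---|---|
| Progress of $z$ | Descent lemma for a max–max–min value | Jensen's inequality |
| Sensitivity | Lipschitz bounds for four solution maps; smoothness of the dual function | Distance to the minimizer of one strongly convex function |
| Error term | Distance between two saddle points | Dual gap at the current iterate |
| Use of concavity or KŁ | Through a proximal error bound | Directly |
| Results imported from Zheng et al. (2023) | Lemmas 2, 3, 7 and Proposition 2 | None |

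## 2 Problem Setup

We work under the hypotheses of the source paper. Norms are Euclidean.

**Assumption 2.1.** The function $f$ is continuously differentiable. For some $L>0$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ between any two points $(x,y),(x',y')\in\mathcal X\times\mathcal Y$.

**Assumption 2.2.** One of the following holds.

(i) (Concavity) $f(x,\cdot)$ is concave on $\mathcal Y$ for each $x\in\mathcal X$.

(ii) (KŁ property) There are $\tau>0$ and $\theta\in(0,1)$ such that, on $\mathcal X\times\mathcal Y$,
$$\Big(\max_{y'\in\mathcal Y}f(x,y')-f(x,y)\Big)^\theta\le\frac1\tau\operatorname{dist}\big(\nabla_yf(x,y),N_{\mathcal Y}(y)\big),$$
where $N_{\mathcal Y}(y)=\partial\mathbf 1_{\mathcal Y}(y)$ is the normal cone.

Let $D_{\mathcal X},D_{\mathcal Y}>0$ be the diameters of the polytopes. The *facial distance* of $A$ is
$$w_A:=\min\big\{\operatorname{dist}(E,\operatorname{conv}(A\setminus E)):\ E\text{ a nonempty proper face of }\mathcal X\big\}\in(0,D_{\mathcal X}],$$
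and $w_B$ is defined likewise. Peña & Rodríguez (2019, Theorems 1 and 2) show that $w_A$ equals the pyramidal width $\operatorname{PWidth}(A)$. We need this identity only to compare our parameter range with that of the source paper.

### 2.1 Stationarity

**Definition 2.3.** A pair $(x,y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-Frank–Wolfe stationary point* ($\epsilon$-FWSP) if both
$$\mathcal G_{\mathcal X}(x,y):=\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle,\qquad \mathcal G_{\mathcal Y}(x,y):=\max_{y'\in\mathcal Y}\langle\nabla_yf(x,y),y'-y\rangle$$
are at most $\epsilon$. It is an *$\epsilon$-saddle point* if $\max_{y'}f(x,y')-\min_{x'}f(x',y)\le\epsilon$.

For a convex–concave function, the gradient inequalities bound the saddle-point gap by $\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y}$.

## 3 Main Results

### 3.1 Algorithm

Fix $\bar y\in\mathcal Y$ and set
$$f_\delta(x,y):=f(x,y)-\frac\delta2\|y-\bar y\|^2,\qquad F(x,y,z,v):=f_\delta(x,y)+\frac{r_x}2\|x-z\|^2-\frac{r_y}2\|y-v\|^2 .$$
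The method stores $x^t$ and $y^t$ as convex combinations, with positive weights, of active sets $S_x^t\subseteq A$ and $S_y^t\subseteq B$.

**Algorithm 1** (Anonymous, 2026). Start from atoms $x^0,y^0$, or from any fixed convex combinations of atoms. Put $z^0=x^0$ and $v^0=y^0$. For $t=0,\dots,T-1$:

1. Let $u^t=(x^t,y^t)$ and $c^t=(\nabla_xF,-\nabla_yF)(x^t,y^t,z^t,v^t)$. Let $s_{\min}$ minimize $\langle c^t,\cdot\rangle$ over $A\times B$, and let $s_{\max}$ maximize it over $S_x^t\times S_y^t$.
2. Put $g^t_{\rm FW}=\langle c^t,u^t-s_{\min}\rangle$, $g^t_{\rm A}=\langle c^t,s_{\max}-u^t\rangle$ and $g_t=\max\{g^t_{\rm FW},g^t_{\rm A}\}$.
3. If $g^t_{\rm FW}\ge g^t_{\rm A}$, take $d^t=s_{\min}-u^t$ and $\gamma_{\max}=1$ (*Frank–Wolfe step*). Otherwise take $d^t=u^t-s_{\max}$ and $\gamma_{\max}=\min\{\frac{\alpha_x}{1-\alpha_x},\frac{\alpha_y}{1-\alpha_y}\}$ (*away step*). Here $\alpha_x,\alpha_y$ are the weights of the two atoms of $s_{\max}$, and $1/0=\infty$.
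4. Set $\gamma_t=\min\{\gamma_{\max},g_t/(4\bar C)\}$ and $u^{t+1}=u^t+\gamma_td^t$. Update the weights and active sets accordingly.
5. If $\gamma_{\max}<g_t/(4\bar C)$, the iteration is *clipped*, and $z,v$ do not change. Otherwise set $z^{t+1}=z^t+\beta_x(x^t-z^t)$ and $v^{t+1}=v^t+\beta_y(y^t-v^t)$.

Throughout, $r_x,r_y,\bar C,\beta_y$ are independent of $T$, and
$$0\le\delta\le L,\qquad r_x,r_y\ge2L,\qquad \mu:=r_x-L\ge\frac{8LD_{\mathcal Y}}{w_A},\qquad \bar C\ge r_xD_{\mathcal X}^2+4r_yD_{\mathcal Y}^2,\tag{1}$$
$$0<\beta_x\le\frac{r_xw_A^2}{3072\,\bar C},\qquad 0<\kappa:=\frac{\beta_y}{r_y}\le\frac{w_B^2}{64\,\bar C}.\tag{2}$$
These conditions give $\mu\ge r_x/2\ge L$, $\beta_x\le1/3072$ and $\beta_y\le1/256$. In particular, $z^t\in\mathcal X$ and $v^t\in\mathcal Y$ for all $t$.

### 3.2 Convergence Guarantees

Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ do not depend on $t$ or $T$.

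**Theorem 3.1 (NC–C and NC–KŁ problems).** Let Assumption 2.1 and conditions (1)–(2) hold, and let $T>1$. In each case below, some iterate $(x^t,y^t)$ with $0\le t<T$ has the stated property.

(i) Under Assumption 2.2(i), if $\delta,\beta_x=\Theta(T^{-1/3})$ and $\beta_x\le\kappa\delta/32$, it is an $\mathcal O(T^{-1/3})$-FWSP.

(ii) Under Assumption 2.2(ii) with $\theta\le1/2$, if $\delta=0$ and $\beta_x\le(\tau\kappa)^{1/\theta}/(64\kappa D_{\mathcal Y}^{1/\theta-2})$ is independent of $T$, it is an $\mathcal O(T^{-1/2})$-FWSP.

(iii) Under Assumption 2.2(ii) with $\theta>1/2$, if $\delta=0$ and $\beta_x=\Theta(T^{-(2\theta-1)/(2\theta)})$, it is an $\mathcal O(T^{-1/(4\theta)})$-FWSP.

**Theorem 3.2 (C–C problems).** Let Assumption 2.1 and conditions (1)–(2) hold, let $T>1$, and let $f$ be convex–concave. If $\delta,\beta_x=\Theta(T^{-1/2})$ and $\beta_x\le\kappa\delta/32$, then some $(x^t,y^t)$ with $0\le t<T$ is an $\mathcal O(T^{-1/2})$-FWSP, and hence an $\mathcal O(T^{-1/2})$-saddle point.

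Appendix G checks that the parameter choices of the source paper satisfy these hypotheses.

Replacing $f$ by $\tilde f(y,x)=-f(x,y)$ exchanges the two players and preserves Definition 2.3. Thus Algorithm 1 applied to $\tilde f$ attains the rates of Theorem 3.1 when $f(\cdot,y)$ is convex or has the KŁ property. This is Theorem J.1 of the source paper.

## 4 Convergence Analysis

This section states the estimates behind both theorems and proves the one that drives the simplification. The remaining proofs are in Appendices B–F. We write
$$a_t:=\|x^t-z^t\|,\qquad b_t:=\|y^t-v^t\|,\qquad R_t:=g_t+a_t+b_t .$$
Removing the quadratic terms from $\nabla F$ and applying Cauchy–Schwarz gives
$$\mathcal G_{\mathcal X}(x^t,y^t)+\mathcal G_{\mathcal Y}(x^t,y^t)\le g^t_{\rm FW}+r_xD_{\mathcal X}a_t+r_yD_{\mathcal Y}b_t+\delta D_{\mathcal Y}^2=\mathcal O(R_t+\delta).\tag{3}$$
The Frank–Wolfe gaps of $f_\delta$ obey the same bound without the $\delta$ term. It therefore suffices to find an iteration at which $R_t$ is small.

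### 4.1 Nonconvex Problems

Define the primal objective, the dual gap and the regularized primal gap by
$$\varphi(x):=\max_{y\in\mathcal Y}f_\delta(x,y),\qquad G:=\varphi(x)-f_\delta(x,y),\qquad P:=F(x,y,z,v)-\min_{x'\in\mathcal X}F(x',y,z,v).$$
Our Lyapunov function is
$$V:=2P-F(x,y,z,v)+8\varphi(z).\tag{4}$$
A subscript $t$ denotes evaluation at $(x^t,y^t,z^t,v^t)$. By compactness, $|V_t|$ is bounded uniformly in $t$ and $\delta\in[0,L]$.

The last term of (4) is the new one. The following lemma describes how it changes when $z$ moves.

**Lemma 4.1 (Averaging step).** For $x,z\in\mathcal X$, $y,v\in\mathcal Y$ and $\beta\in[0,1]$,
$$\varphi(z+\beta(x-z))-\varphi(z)\le\beta\Big(G+P-\frac\mu2\|x-z\|^2\Big).$$

*Proof.* The function $\varphi+\frac L2\|\cdot\|^2$ is a maximum of convex functions on $\mathcal X$. By Jensen's inequality, the left side is at most $\beta\big(\varphi(x)-\varphi(z)+\frac L2\|x-z\|^2\big)$. Taking $x'=z$ in the definition of $P$ gives
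$$P\ge f_\delta(x,y)+\frac{r_x}2\|x-z\|^2-f_\delta(z,y)\ge\varphi(x)-G+\frac{r_x}2\|x-z\|^2-\varphi(z).$$
Combining the two bounds proves the claim. □

Say that a differentiable function $h$ on a convex set $\mathcal U$ has *slope at most $\sigma$* at $u$ if $\langle\nabla h(u),u-u'\rangle\le\sigma\|u-u'\|$ for all $u'\in\mathcal U$. The facial distances enter through the following known property of away steps.

**Lemma 4.2 (Slopes).** At every iteration:

- $F(\cdot,y^t,z^t,v^t)$ has slope at most $\sigma_t:=2g_t/w_A$ at $x^t$;
- $-f_\delta(x^t,\cdot)$ has slope at most $\rho_t:=2g_t/w_B+r_yb_t$ at $y^t$.

Together with smoothness, the two lemmas give a descent estimate that does not use Assumption 2.2.

**Proposition 4.3 (One-step estimate).** A clipped iteration satisfies $V_t-V_{t+1}\ge\gamma_tg_t/4$. A non-clipped iteration satisfies
$$V_t-V_{t+1}\ge\mathcal D_t-8\beta_xG_t,\qquad \mathcal D_t:=\frac{g_t^2}{32\bar C}+\frac{r_x\beta_x}4a_t^2+\frac{r_y\beta_y}2b_t^2 .$$

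The only error term is the dual gap at $(x^t,y^t)$. Strong concavity bounds it by $\rho_t^2/(2\delta)$, and the KŁ property bounds it by $(\rho_t/\tau)^{1/\theta}$. Since $\rho_t^2=\mathcal O(\mathcal D_t)$, it can be absorbed.

**Proposition 4.4 (Absorbing the dual gap).** Under the hypotheses of Theorem 3.1 or Theorem 3.2,
$$8\beta_xG_t\le\tfrac12\mathcal D_t+e_T,$$
where $e_T=\mathcal O(1/T)$ in Theorem 3.1(iii) and $e_T=0$ in all other cases.

Summation now gives $\sum\mathcal D_t=\mathcal O(1)$ over the non-clipped iterations, which form a constant fraction of all iterations. Hence $\min_tR_t=\mathcal O((\beta_xT)^{-1/2})$, and all three parts of Theorem 3.1 follow from (3). Appendix E gives the details.

### 4.2 Convex–Concave Problems

For C–C problems, the shifted function $W_t:=V_t-7\min_{\mathcal X}\varphi$ satisfies $0\le W_t=\mathcal O(R_t)$. Each non-clipped iteration therefore decreases $W_t$ by at least a constant multiple of $\beta_x(R_t^2+W_t^2)$. One comparison with an integral then yields $\min_tR_t=\mathcal O((\beta_xT)^{-1})$, as shown in Appendix F.

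## 5 Conclusion

We have recovered the guarantees of the doubly smoothed away-step Frank–Wolfe method by measuring progress with the primal objective at the proximal center. With this choice, the assumption on the dual problem is applied only at the iterates, and no auxiliary saddle point has to be tracked. Lemma 4.1 does not depend on how $x$ and $y$ are updated, so it may also shorten the analysis of other smoothed methods.

## References

Anonymous. Faster projection-free algorithms for minimax problems over polytopes. Submission to ICLR 2027, 2026.

M. Boroun, E. Yazdandoost Hamedani, and A. Jalilzadeh. Projection-free methods for solving nonconvex-concave saddle point problems. *NeurIPS*, 2023.

D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26(3), 2016.

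S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1), 2020.

K.-H. Giang-Tran, S. Shafiee, and N. Ho-Nguyen. Projection-free algorithms for minimax problems. *ICML*, 2026. arXiv:2603.29870.

G. Gidel, T. Jebara, and S. Lacoste-Julien. Frank-Wolfe algorithms for saddle point problems. *AISTATS*, 2017.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.

J. Li, L. Zhu, and A. M.-C. So. Nonsmooth nonconvex–nonconcave minimax optimization: Primal–dual balancing and iteration complexity analysis. *Mathematical Programming*, 214, 2025.

J. Li, M. Nagarajan, S. Pan, and N. Zhang. Smoothing meets perturbation: Unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.

H. Mine and M. Fukushima. A minimization method for the sum of a convex function and a continuously differentiable function. *Journal of Optimization Theory and Applications*, 33, 1981.

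J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. *Mathematics of Operations Research*, 44(1), 2019. arXiv:1512.06142.

F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. *Computational Optimization and Applications*, 84, 2023.

J. Zhang, P. Xiao, R. Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. *NeurIPS*, 2023.

## A Additional Related Work

The part $2P-F=F-2\min_{x'}F$ of (4) comes from the potential of Zhang et al. (2020), in the doubly smoothed form of Zheng et al. (2023). Li et al. (2025) introduced the one-sided KŁ condition in this setting. Li et al. (2026) showed that a dual perturbation permits $\beta_x=\Theta(\delta)$ and removes the two-stage argument from the projection-based NC–C analysis. Their potential still contains the regularized minimax value.

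Bounding a nonsmooth term by convexity along an averaging step is standard for generalized conditional gradient methods (Mine & Fukushima, 1981). Merit functions that add a subproblem gap to the objective at an averaged point appear in stochastic optimization (Ghadimi et al., 2020). We are not aware of an earlier use of (4) for smoothed minimax methods.

The inequality behind Lemma 4.2 is due to Lacoste-Julien & Jaggi (2015) and Peña & Rodríguez (2019); see also Rinaldi & Zeffiro (2023). We prove it by a minimal-representation argument of the kind used by Garber & Hazan (2016). The count of clipped steps in Appendix E is the usual drop-step argument (Lacoste-Julien & Jaggi, 2015; Gidel et al., 2017), applied as in the source paper.

## B Frank–Wolfe Geometry over Polytopes

*Proof of Lemma 4.2.* Let $S\subseteq A$, $x\in\operatorname{conv}(S)$ and $c\in\mathbb R^n$. Put $\Gamma:=\max_{s\in S,\,s'\in A}\langle c,s-s'\rangle\ge0$. We claim that
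$$\langle c,x-x'\rangle\le\frac{\Gamma}{w_A}\|x-x'\|\qquad\text{for all }x'\in\mathcal X.\tag{5}$$

Let $x'\ne x$. By compactness, there is a representation $x-x'=\lambda(p-q)$ with $p\in\operatorname{conv}(S)$, $q\in\mathcal X$ and $\lambda\in(0,1]$ minimal. Let $E$ be the face of $\mathcal X$ that has $q$ in its relative interior, and write $p$ as a convex combination of atoms of $S$ with positive weights.

Suppose one of these atoms, $s$, lies in $E$. For small $\xi>0$ we can then write $p=\xi s+(1-\xi)p'$ and $q=\xi s+(1-\xi)q'$ with $p'\in\operatorname{conv}(S)$ and $q'\in E$. This gives $x-x'=(1-\xi)\lambda(p'-q')$, contradicting minimality. Hence $p\in\operatorname{conv}(A\setminus E)$, so $\|p-q\|\ge w_A$ and $\lambda\le\|x-x'\|/w_A$. Since $\langle c,x-x'\rangle\le\lambda\Gamma$, (5) follows.

Now apply (5) to each block of $c^t$. The two values of $\Gamma$ are nonnegative and sum to $g^t_{\rm FW}+g^t_{\rm A}\le2g_t$. This proves the first assertion. The second follows because $\nabla_yf_\delta=\nabla_yF+r_y(y^t-v^t)$. □

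We also record a standard fact. If $h$ is $\nu$-strongly convex on $\mathcal U$, has minimizer $\hat u$, and has slope at most $\sigma\ge0$ at $u$, then
$$\|u-\hat u\|\le\frac\sigma\nu,\qquad h(u)-h(\hat u)\le\frac{\sigma^2}{2\nu}.\tag{6}$$
Both bounds follow from $\frac\nu2\ell^2\le h(u)-h(\hat u)\le\sigma\ell-\frac\nu2\ell^2$, where $\ell=\|u-\hat u\|$.

## C Proof of Proposition 4.3

Drop the index $t$, mark the next iterate by $+$, and put $\Delta x=x^+-x$ and $\Delta y=y^+-y$. Then $\|\Delta x\|\le\gamma D_{\mathcal X}$ and $\|\Delta y\|\le\gamma D_{\mathcal Y}$. At a clipped iteration, read $\beta_x=\beta_y=0$ throughout this proof. Gradients of $F$ are taken at $(x,y,z,v)$.

Let $h=F(\cdot,y,z,v)$ and $h^+=F(\cdot,y^+,z^+,v^+)$. On $\mathcal X$, both functions are $\mu$-strongly convex and $(r_x+L)$-smooth, and
$$\|\nabla h^+-\nabla h\|\le\eta:=L\|\Delta y\|+r_x\beta_xa .$$
Let $\hat x$ minimize $h^+$ over $\mathcal X$. By (4),
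$$V^+-V=\underbrace{h^+(x^+)-h^+(x)}_{T_1}+\underbrace{h(x)-h^+(x)}_{T_2}+\underbrace{2\big[h^+(x)-h^+(\hat x)-P\big]}_{T_3}+\underbrace{8\big[\varphi(z^+)-\varphi(z)\big]}_{T_4}.$$

For $T_1$, smoothness and $\eta\|\Delta x\|\le\frac{\eta^2}{2\mu}+\frac\mu2\|\Delta x\|^2$ give
$$T_1\le\langle\nabla_xF,\Delta x\rangle+r_x\|\Delta x\|^2+\frac{\eta^2}{2\mu}.$$

For $T_2$, use the $(L+\delta)$-smoothness of $f_\delta(x,\cdot)$ and expand the two squares in $F$:
$$\begin{aligned}T_2&\le-\langle\nabla_yF,\Delta y\rangle+\frac{L+\delta}2\|\Delta y\|^2+r_x\beta_xa^2-r_y\beta_yb^2+\frac{r_y}2\|\Delta y-\beta_y(y-v)\|^2\\&\le-\langle\nabla_yF,\Delta y\rangle+\frac{3r_y}2\|\Delta y\|^2+r_x\beta_xa^2-\frac{r_y\beta_y}2b^2 .\end{aligned}$$
The second line uses $L+\delta\le r_y$ and $\beta_y\le1/2$.

For $T_3$, Lemma 4.2 shows that $h^+$ has slope at most $\sigma+\eta$ at $x$, so $\|x-\hat x\|\le(\sigma+\eta)/\mu$ by (6). Since $h^+-h$ is $\eta$-Lipschitz and $h(x)-h(\hat x)\le P$,
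$$T_3\le2\eta\|x-\hat x\|\le\frac{2\eta\sigma}\mu+\frac{2\eta^2}\mu .$$

For $T_4$, combine Lemma 4.1 with the bound $P\le\sigma^2/(2\mu)$ from (6) and with $\mu\ge r_x/2$:
$$T_4\le8\beta_xG+\frac{8\beta_x\sigma^2}{r_x}-2r_x\beta_xa^2 .$$

By (1), Young's inequality and $\beta_x\le1/20$, the terms containing $\eta$ satisfy
$$\frac{2\eta\sigma}\mu\le\frac{4LD_{\mathcal Y}}{\mu w_A}\gamma g+4\beta_xa\sigma\le\frac{\gamma g}2+\frac{r_x\beta_x}4a^2+\frac{16\beta_x\sigma^2}{r_x},$$
$$\frac{5\eta^2}{2\mu}\le5L\|\Delta y\|^2+10r_x\beta_x^2a^2\le\frac{5r_y}2\|\Delta y\|^2+\frac{r_x\beta_x}2a^2 .$$

Now add the bounds. The two inner products sum to $\gamma\langle c,d\rangle=-\gamma g$. The squared increments sum to $r_x\|\Delta x\|^2+4r_y\|\Delta y\|^2\le\bar C\gamma^2\le\gamma g/4$. Therefore
$$V-V^+\ge\frac{\gamma g}4+\frac{r_x\beta_x}4a^2+\frac{r_y\beta_y}2b^2-\frac{24\beta_x\sigma^2}{r_x}-8\beta_xG .$$
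At a clipped iteration this is the claim. Otherwise $\gamma g/4=g^2/(16\bar C)$, and (2) gives $24\beta_x\sigma^2/r_x=96\beta_xg^2/(r_xw_A^2)\le g^2/(32\bar C)$. □

## D Proof of Proposition 4.4

Drop the index $t$. By (2),
$$\kappa\rho^2\le\frac{8\kappa g^2}{w_B^2}+2r_y\beta_yb^2\le4\mathcal D .$$
It is therefore enough to show that
$$64\beta_xG\le\kappa\rho^2+8e_T.\tag{7}$$

**Concave case.** The function $-f_\delta(x,\cdot)$ is $\delta$-strongly convex. Lemma 4.2 and (6) give $G\le\rho^2/(2\delta)$, and $\beta_x\le\kappa\delta/32$ yields (7) with $e_T=0$.

**KŁ case.** Here $\delta=0$. Let $p$ be the projection of $\nabla_yf(x,y)$ onto the tangent cone of $\mathcal Y$ at $y$. By Moreau's decomposition, the distance in Assumption 2.2(ii) equals $\|p\|$. Lemma 4.2 gives $\|p\|^2=\langle\nabla_yf(x,y),p\rangle\le\rho\|p\|$. Hence
$$G\le(\rho/\tau)^{1/\theta}.$$

Let $\theta\le1/2$. If $\kappa\rho\le D_{\mathcal Y}$, then $G\le\tau^{-1/\theta}(D_{\mathcal Y}/\kappa)^{1/\theta-2}\rho^2$, and the bound on $\beta_x$ gives (7) with $e_T=0$. If $\kappa\rho>D_{\mathcal Y}$, then Lemma 4.2, smoothness and $L\kappa\le1$ give $G\le\rho D_{\mathcal Y}+\frac L2D_{\mathcal Y}^2\le2\kappa\rho^2$. This suffices because $\beta_x\le1/128$.

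Let $\theta>1/2$. If $64\beta_xG>\kappa\rho^2$, then $\rho^{2-1/\theta}=\mathcal O(\beta_x)$, so $\rho=\mathcal O(T^{-1/2})$. In that event $\beta_xG=\mathcal O(\beta_xT^{-1/(2\theta)})=\mathcal O(1/T)$. Thus (7) holds with $e_T=\mathcal O(1/T)$. □

## E Proof of Theorem 3.1

The Frank–Wolfe gaps are bounded on $\mathcal X\times\mathcal Y$, so we may assume that $T$ exceeds any fixed constant. Among the first $T$ iterations, let $I$ be the set of non-clipped ones. Let $N_{\rm F}$ and $N_{\rm A}$ count the clipped Frank–Wolfe steps and the clipped away steps.

By Proposition 4.3, no clipped step increases $V$. A clipped Frank–Wolfe step has $\gamma_t=1$ and $g_t>4\bar C$, so it decreases $V$ by at least $\bar C$. Summing over all iterations and using Proposition 4.4,
$$\frac12\sum_{t\in I}\mathcal D_t+\bar CN_{\rm F}\le V_0-V_T+Te_T=\mathcal O(1).\tag{8}$$

The size $m_t=|S_x^t|+|S_y^t|$ grows by at most two at a non-clipped step. It does not grow at a clipped Frank–Wolfe step, which leaves two singletons, and it drops by at least one at a clipped away step. Hence $N_{\rm A}\le2|I|+m_0$, and so $T\le3|I|+N_{\rm F}+m_0$. Since $N_{\rm F}=\mathcal O(1)$ by (8), for large $T$ we have
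$$|I|\ge T/4.\tag{9}$$

The definition of $\mathcal D_t$ gives $\beta_xR_t^2=\mathcal O(\mathcal D_t)$. By (3), (8) and (9), some $t\in I$ therefore satisfies
$$\mathcal G_{\mathcal X}(x^t,y^t)+\mathcal G_{\mathcal Y}(x^t,y^t)=\mathcal O\big((\beta_xT)^{-1/2}+\delta\big).$$
The three choices of $(\beta_x,\delta)$ give $\mathcal O(T^{-1/3})$, $\mathcal O(T^{-1/2})$ and $\mathcal O(T^{-1/(4\theta)})$, respectively. □

## F Proof of Theorem 3.2

The derivation of (8) and (9) applies unchanged, with $e_T=0$. Let $\varphi^*=\min_{\mathcal X}\varphi$ and $W_t=V_t-7\varphi^*$. Since $F-P=\min_{x'}F\le F(z,y,z,v)\le\varphi(z)$, we have $V\ge P+7\varphi(z)$, and so $W_t\ge0$.

The numbers $f_\delta(x^t,y^t)$, $\varphi(x^t)$ and $\varphi^*$ all lie in the interval $[\min_{x}f_\delta(x,y^t),\,\varphi(x^t)]$. Its length is the saddle-point gap of the convex–concave function $f_\delta$, which is $\mathcal O(R_t)$ by the remark after (3). Moreover, $P_t\le\sigma_tD_{\mathcal X}$ by Lemma 4.2 and convexity, and $\varphi$ is Lipschitz with constant $\max_{\mathcal X\times\mathcal Y}\|\nabla_xf\|$. Hence
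$$W_t\le2P_t+\frac{r_yD_{\mathcal Y}}2b_t+\big[\varphi^*-f_\delta(x^t,y^t)\big]+8\big[\varphi(x^t)-\varphi^*\big]+8\big[\varphi(z^t)-\varphi(x^t)\big]=\mathcal O(R_t).$$

Let $R:=\min_{t\in I}R_t$. If $R=0$, then (3) already proves the theorem, so assume $R>0$. By Propositions 4.3 and 4.4, the sequence $W_t$ is nonincreasing, and there is $c_0>0$, independent of $T$, such that
$$W_t-W_{t+1}\ge\tfrac12\mathcal D_t\ge c_0\beta_x(R^2+W_t^2)\qquad(t\in I).$$
The intervals $[W_{t+1},W_t]\subset[0,\infty)$ have disjoint interiors, so
$$c_0\beta_x|I|\le\sum_{t\in I}\frac{W_t-W_{t+1}}{R^2+W_t^2}\le\int_0^\infty\frac{ds}{R^2+s^2}=\frac\pi{2R}.$$
By (9), $R=\mathcal O(1/(\beta_xT))=\mathcal O(T^{-1/2})$. Inequality (3) completes the proof. □

## G Comparison of Parameter Ranges

This appendix is not used in the proofs. It verifies that our hypotheses include those of the source paper.

**Standing conditions.** Proposition 4.1 of the source paper has the same conditions on $r_x,r_y$ as (1). It takes $\delta\le L/3$ and $\bar C=\frac32(r_xD_{\mathcal X}^2+4r_yD_{\mathcal Y}^2)$, so (1) holds. Among its other requirements are
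$$\beta_x\le\frac{L^2w_B^2}{221184\,\bar Cr_x},\qquad\beta_y\le\frac{L^2w_B^2}{18432\,\bar Cr_y}.$$
These imply (2), because $Lw_B\le LD_{\mathcal Y}\le r_xw_A$ and $L\le r_y$.

**Concave case.** Its proofs (Appendices H.3 and I there) take $\beta_x\le1/(48\kappa r_x\omega_0)$, where
$$\omega_0=\frac{2r_y(r_y+\delta)}{\mu\delta}\Big(\frac{1-\beta_y}{\beta_y}+\frac{r_y}{r_y-L+\delta}\Big)^2\ge\frac2{r_x\delta\kappa^2}.$$
Thus $\beta_x\le\kappa\delta/96$, which is within the range of Theorems 3.1(i) and 3.2.

**KŁ case.** For $\theta\le1/2$, it takes $\beta_x\le1/(48\kappa r_x\omega_1D_{\mathcal Y}^{1/\theta-2})$, where
$$\omega_1=\frac2{\mu\tau^{1/\theta}}\Big(\frac{r_y(1-\beta_y)}{\beta_y}+\frac{r_y^2}{r_y-L}\Big)^{1/\theta}\ge\frac2{r_x(\tau\kappa)^{1/\theta}}.$$
Thus $\beta_x\le(\tau\kappa)^{1/\theta}/(96\kappa D_{\mathcal Y}^{1/\theta-2})$, which is within the range of Theorem 3.1(ii). For $\theta>1/2$, the two papers choose $\beta_x$ in the same way.
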